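# The second term in the average cost of selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th smallest of $n$ items can be found with $n+\min(k,n-k)+o(n)$ comparisons on average, and this is optimal. The known bounds place the remainder between $-O(1)$ and $O(\sqrt{n\ln n})$. This paper determines the remainder for $k$ proportional to $n$, by putting a price on each of two parameters of a pivot, its safety margin and its failure probability. For the median the remainder has exact order $\sqrt n$. For $k=\lfloor pn\rfloor$ with fixed $p\in(0,1)$, $p\ne1/2$, it is $\pi\sqrt{p(1-p)\,n\ln n}+O(\sqrt n)$.

## 1 Introduction

This paper studies the number of comparisons needed to find the $k$th smallest of $n$ distinct items. Let $V(n,k)$ be the smallest average number of comparisons, over the $n!$ orderings, made by an algorithm that is always correct. Shuffling the input shows that this is also the optimal worst-case expected cost of a randomized algorithm that never errs. By symmetry we may take $k\le(n+1)/2$.

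Floyd and Rivest (1975) introduced a sampling algorithm with cost $n+k+o(n)$, and stated the remainder $O(\sqrt n)$ for a refined version of it. Their analysis was later rectified by Kiwiel (2004, 2005), who obtained the remainder $O(\sqrt{n\ln n})$. In the other direction, Cunto and Munro (1989) proved $V(n,k)\ge n+k-O(1)$. To our knowledge these are the best bounds available for $k$ proportional to $n$. They do not decide whether the remainder is bounded.

We will close this gap. Fix $\gamma\in(0,1/2)$, suppose $\gamma n\le k\le(n+1)/2$, and set
$$
p:=\frac kn,\qquad \Delta:=n+1-2k,\qquad z:=\sqrt{2\ln\left(2+\Delta/\sqrt n\right)}.
$$
Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\gamma$ and may change from line to line. Our result is that
$$
V(n,k)=n+k+\pi z\sqrt{p(1-p)n}+O(\sqrt n)
\quad\text{and}\quad
V(n,k)\ge n+k+c\sqrt n. \tag{1}
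$$
In particular, the median costs $3n/2+\Theta(\sqrt n)$. If $p$ stays away from $1/2$, then $z^2=\ln n+O(1)$ and
$$
V(n,k)=n+k+\pi\sqrt{p(1-p)\,n\ln n}+O(\sqrt n).
$$
So the remainder stated by Floyd and Rivest is attainable for the median, and no algorithm attains it for any other fixed quantile.

The approach has a parallel in Vovk's (2012) study of inductive conformal predictors. Such a predictor uses a *proper training set* to fix a scale and a *calibration set* to place a threshold on that scale. Its *training conditional validity* has two parameters: a safety margin, and the probability $\delta$ that the margin is insufficient. Vovk's Propositions 2a and 2b show that $i$ calibration examples allow a margin of order $\sqrt{\ln(1/\delta)/i}$, and that the exact trade-off is a binomial tail.

In selection the threshold is a pivot, which we would like to lie just above the answer. It turns out that each item compared with the pivot pays twice the margin, plus $\Delta/n$ times $\delta$. Minimizing this price and summing over the items gives (1). At the median a failure costs nothing, which is why the logarithm disappears. The law of order statistics behind the trade-off goes back to Wilks (1941), and Floyd and Rivest already used sample order statistics as pivots. What has to be shown is that this price can be achieved and that every algorithm pays it.

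Section 2 states the form of training conditional validity that we need. Section 3 gives an algorithm attaining (1). Section 4 introduces a potential that measures how much each comparison contributes to the remainder, and Section 5 uses it to prove the two lower bounds. Section 6 concludes, and Appendix A contains routine concentration estimates.

## 2 Training conditional validity of pivots

We may assume that the items have independent values distributed uniformly on $[0,1]$, and we identify items with their values. Algorithms see only the outcomes of comparisons. The *rank* of an item is its position in the increasing order of all $n$ items, and $\theta$ is the item of rank $k$.

It suffices to consider deterministic algorithms that never compare the same pair twice. The *history* is the list of comparisons made so far, with their outcomes. An item is *fresh* if it does not occur in the history, and *touched* otherwise. Given the history, all orderings consistent with it are equally likely.

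The touched items play the role of the calibration set. Suppose there are $i$ of them. The history constrains only their relative order. Therefore, given the history and that order, their ranks form a uniformly random $i$-element subset of $\{1,\dots,n\}$. Set
$$
\sigma_i:=\sqrt{p(1-p)\,n(n-i)/i}.
$$
Part (b) of the next proposition is a finite-population version of the necessity part of Vovk's Proposition 2b: a pivot with a small margin fails with a substantial probability.

**Proposition 1.** *Let $R$ be the $r$th smallest element of a uniformly random $i$-element subset of $\{1,\dots,n\}$, where $\min(i,n-i)\ge n/(2\ln n)$.*

*(a) We have $\operatorname{Var}R\le C\sigma_i^2$, and $\mathbb P(R=s)\le C/\sigma_i$ for $k/2\le s\le k$.*

*(b) If $0\le t\le\sqrt{2\ln n}$ and $\mathbb ER\le k+t\sigma_i$, then $\mathbb P(R<k)\ge ce^{-(t+1)^2/2}$.*

The proof uses three classical facts.

- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).
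- If such a sum $H$ has variance $\nu^2\to\infty$, then $\mathbb P(H\ge\mathbb EH+t\nu)\sim1-\Phi(t)$ uniformly in $0\le t\le\nu^{1/4}$, where $\Phi$ is the standard normal distribution function (Feller, 1943).
- If independent integer-valued variables have largest point probabilities $q_l$, then every point probability of their sum is at most $C(\sum_l(1-q_l))^{-1/2}$ (Rogozin, 1961).

*Proof.* The standard formulas
$$
\mathbb ER=\frac{r(n+1)}{i+1},\qquad
\operatorname{Var}R=\frac{r(i+1-r)(n+1)(n-i)}{(i+1)^2(i+2)}
$$
give the variance bound. Next, $\mathbb P(R=s)=(i/n)\,\mathbb P(H'=r-1)$, where $H'$ counts the elements of the subset below $s$, given that $s$ belongs to it. This is a hypergeometric variable with variance at least $c\,i(n-i)/n$. The first and third facts complete (a).

We have $R<k$ if and only if $H\ge r$, where $H$ counts the elements of the subset below $k$. The mean of $H$ is $i(k-1)/n$, and its standard deviation is $\nu=(1+O(1/n))\,i\sigma_i/n\ge c\sqrt{n/\ln n}$. Under the assumption of (b),
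$$
r\le\frac in\,\mathbb ER+1\le\mathbb EH+\frac{t\,i\sigma_i}n+2\le\mathbb EH+(t+\tfrac12)\nu .
$$
It remains to use the second fact and $1-\Phi(t+\frac12)\ge ce^{-(t+1)^2/2}$. ∎

## 3 An inductive selection algorithm

Calibrating a pivot on all items seen so far appears to require their order statistics, which are expensive to maintain. We avoid this by splitting the data. A small proper training set provides a grid of pivots whose spacing is known accurately and whose location is not. One comparison per calibration item then suffices to estimate the location, as in stochastic approximation (Robbins and Monro, 1951).

Set
$$
m:=\lceil n^{0.7}\rceil,\qquad N:=n-m,\qquad h:=n^{-1/2},\qquad T:=\left\lceil h^{-1}m^{-1/2}\ln^2n\right\rceil .
$$
The first $m$ items are the proper training set, and the others are $x_1,\dots,x_N$. For integers $|t|\le T$, the *grid point* $g_t$ is the $\lfloor m(p+th)\rfloor$th smallest item of the proper training set. To *give up* means to solve the problem from scratch by the worst-case linear algorithm of Blum et al. (1973).

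**Step 1 (the grid).** This is one round of Floyd and Rivest's method. Sort the first $s:=\lceil m^{2/3}\rceil$ items, and let $u<v$ be those in positions $\lfloor ps\mp\sqrt s\ln n\rfloor$. Compare each remaining item of the proper training set with $v$ and, if it is smaller, with $u$. Sort the items between $u$ and $v$. Give up unless they include all grid points.

**Step 2 (calibration).** For $i=1,\dots,N$, compare $x_i$ with its *pivot* $y_i:=g_{t_i}$, chosen as follows. Put
$$
\hat\xi_i:=\frac1i\sum_{l=1}^i\left(\mathbf 1\{x_l<y_l\}-p-t_lh\right),\qquad
\tau_i:=\sqrt{p(1-p)\left(\frac1i-\frac1N\right)} .
$$
For $m\le i\le N-m$, let $t_{i+1}$ be $\lceil(z\tau_i-\hat\xi_i)/h\rceil+1$, truncated to $[-T,T]$. All other pivots are $g_T$.

**Step 3 (bracketing).** Let $t^*$ be an integer nearest to $-\hat\xi_N/h$, and give up if $|t^*|\ge T$. Write $g^-,g,g^+$ for $g_{t^*-1},g_{t^*},g_{t^*+1}$.

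- If $y_i\ge g^+$ and $x_i<y_i$, compare $x_i$ with $g^-$ and, if it is larger, with $g^+$.
- If $y_i\le g^-$ and $x_i>y_i$, compare $x_i$ with $g^+$ and, if it is smaller, with $g^-$.

Compare with $g$ those of these items that lie between $g^-$ and $g^+$. The rank of $g$ is now known.

**Step 4 (completion).** If $g$ has rank $k$, output it. If its rank is larger, compare with $g^-$ all $x_i$ such that $x_i<y_i=g$. This identifies the items between $g^-$ and $g$. If the counts show that $\theta$ is among them, find it by the linear algorithm, and otherwise give up. If the rank of $g$ is smaller than $k$, proceed symmetrically with $g^+$.

The algorithm is always correct. Items with pivot $g$ are postponed to Step 4 because $g$ is the only grid point whose side of $\theta$ cannot be predicted reliably.

**Proposition 2.** *The expected number of comparisons made by this algorithm is at most*
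$$
n+k+\pi z\sqrt{p(1-p)n}+O(\sqrt n).
$$

*Proof.* Set $S_i:=\sum_{l\le i}(\mathbf 1\{x_l<p\}-p)$ and $Z_i:=S_i/i-S_N/N$. By Lemma 2 in Appendix A, with probability $1-O(n^{-2})$ the algorithm does not give up and
$$
\theta-2h<g^-<\theta<g^+<\theta+2h,\qquad \theta<g_T<\theta+2Th, \tag{2}
$$
$$
0<y_{i+1}-\theta-(z\tau_i-Z_i)<3h\qquad(m\le i\le N-m). \tag{3}
$$
The cost is always $O(n\ln n)$, so the exceptional event contributes $o(1)$. We regard the $y_i$ as defined by the formulas of Step 2 even if the algorithm has given up.

Step 1 has expected cost at most
$$
m(1+\mathbb Ev)+O\bigl((s+m\,\mathbb E(v-u))\ln n\bigr)=m(1+p)+O(m^{2/3}\ln^2n)=m(1+p)+o(\sqrt n).
$$
The expected number of items within $2h$ of $\theta$ is $O(\sqrt n)$. Hence the $x_i$ in $(g^-,g^+)$ and the final linear selection cost $O(\sqrt n)$ in total. Under (2), any other item $x=x_i$, with pivot $y=y_i$, costs at most
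$$
\begin{aligned}
&1+\mathbf 1\{x<y\}+\mathbf 1\{\theta\le x<y\}&&\text{if }y\ge\theta,\\
&1+\mathbf 1\{x>y\}+\mathbf 1\{y<x\le\theta\}&&\text{if }y\le\theta .
\end{aligned}
$$

Condition on all items except $x$. They determine $y$. Let $\theta^-<\theta^+$ be the $(k-1)$th and $k$th smallest of them, so that $\theta^-\le\theta\le\theta^+$. Since $y$ is one of these items, either $y\ge\theta^+$ or $y\le\theta^-$. In the first case the first bound has conditional mean at most $1+\theta^-+2(y-\theta^-)$. In the second case the second bound has conditional mean at most $2-\theta^++2(\theta^+-y)$. As $\mathbb E|\theta^\pm-p|=O(h)$ and $1-2p\le\Delta/n$, the expected cost of $x_i$ is at most
$$
1+p+2\,\mathbb E|y_i-\theta|+\frac\Delta n\,\mathbb P(y_i\le\theta)+O(h). \tag{4}
$$
This is the price described in the introduction.

By (2), the at most $2m$ items that are assigned the pivot $g_T$ by default contribute $O(mTh)=o(\sqrt n)$ to the third and fourth terms of (4). Now let $m\le i\le N-m$. The variable $Z_i$ has variance $\tau_i^2$ and is a sum of independent centred terms bounded by $C\tau_i/\sqrt m$. By (3) and Bernstein's inequality,
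$$
\mathbb E|y_{i+1}-\theta|\le(z+1)\tau_i+O(h),
$$
$$
\mathbb P(y_{i+1}\le\theta)\le\exp\left(-\frac{z^2}{2+Cz/\sqrt m}\right)+O(n^{-2})\le Ce^{-z^2/2}.
$$
Finally, $\Delta e^{-z^2/2}\le\sqrt n$ and
$$
\sum_{i=1}^N\tau_i\le\sqrt{p(1-p)N}\int_0^1\sqrt{\frac{1-t}t}\,dt=\frac\pi2\sqrt{p(1-p)N}.
$$
Summing (4) and adding the other costs completes the proof. ∎

**Remark.** The term $-1/N$ in $\tau_i$ is a finite-population correction: the target is a quantile of the data set, part of which has been seen already. Without it the constant $\pi$ would be $4$.

## 4 The excess of a comparison

We now consider an arbitrary algorithm. Fix the ordering of the items and a moment of time. The *range* of an item $x$ is the set of ranks to which $x$ can be moved, keeping the relative order of the other items, without contradicting the history. It is an interval of integers, and it is affected only by comparisons involving $x$.

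Call $x$ *live* if its range contains $k$. A live item with range $\{k-\alpha,\dots,k+\beta\}$ has *weight*
$$
1+\frac{f(\min(\alpha,\beta))}{\alpha+\beta+1},\qquad\text{where } f(\mu):=\sum_{l=1}^\mu\left(1-\frac1{2l}\right).
$$
Other items are *dead* and have weight $0$. Let $\Psi$ be the total weight.

Initially $\Psi=n+f(k-1)$. At termination all consistent orderings have the same $k$th item. So only $\theta$ is live, its range is $\{k\}$, and $\Psi=1$. Define the *excess* of a comparison by $\mathcal E:=1+\Psi_{\rm after}-\Psi_{\rm before}$. The total number of comparisons is then
$$
n-1+f(k-1)+\sum\mathcal E=n+k-O(\ln n)+\sum\mathcal E. \tag{5}
$$

Suppose the next comparison is between $x$ and $y$. Let $\mathbb E'$ denote expectation given the history and the relative order of the other $n-2$ items. These items define $n-1$ gaps, which we label, in increasing order,
$$
-(k-1),\dots,-1,\ 1,\dots,n-k.
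$$
Let $I$ and $J$ be the sets of gaps that the history allows for $x$ and $y$, respectively. Each consists of consecutive gaps. Let $a$ and $b$ be the numbers of negative and positive gaps in $I$, and let $a'$ and $b'$ be those for $J$. Put $\mu:=\min(a,b)$ and $\mu':=\min(a',b')$.

Let $j$ be the gap containing $y$, and let $D$ be the arithmetic mean of the labels in $J$. Call $J$ *central* if it contains $1$ or $-1$. In that case $J$ consists of the nonzero integers in $[-a',b']$, and
$$
D=\frac{(b'-a')(a'+b'+1)}{2(a'+b')},\qquad\text{so that}\qquad |D|\le|b'-a'|\le2|D|. \tag{6}
$$

**Proposition 3.** *Every comparison satisfies*
$$
\mathbb E'\mathcal E\ge\frac{\mu|D|}{2n^2}\ge0. \tag{7}
$$
*If $x$ is fresh, then $j$ is conditionally uniform on $J$ and*
$$
\mathbb E'\mathcal E\ge\frac\Delta n\cdot\frac{a'}{|J|}. \tag{8}
$$
*If $x$ is fresh and $J$ is not central, then*
$$
\mathbb E'\mathcal E\ge\frac2n\,\mathbb E'\min(|j|-1,k-1). \tag{9}
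$$

*Proof.* Since $x$ and $y$ have not been compared, there are $W:=|I||J|+|I\cap J|\le n|J|$ equally likely orderings. If $x$ is fresh, each $j\in J$ accounts for exactly $n$ of them.

Fix $j>0$; the case $j<0$ is symmetric. Then $x$ is live if and only if $1\in I$, and its range changes only if $j\in I$. Suppose both conditions hold. Before the comparison the range of $x$ is $\{k-a,\dots,k+b\}$, so the sum of its weight over its possible positions is $a+b+1+f(\mu)$. In the $b-j+1$ positions above $y$, the comparison kills $x$. In the other positions its range becomes $\{k-a,\dots,k+j-1\}$. The sum therefore falls by the number of positions in which $x$ dies, plus $f(\mu)-f(\min(\mu,j-1))$.

In particular, an item can die only if the gaps of $x$ and $y$ have the same sign and it is the outer of the two. Hence at most one item dies. If $Q$ is the number of orderings in which neither dies, then
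$$
W\,\mathbb E'\mathcal E=Q-L_x-L_y,\qquad
L_x:=\sum_{j\in J,\ |j|\le\mu}\bigl(f(\mu)-f(|j|-1)\bigr), \tag{10}
$$
and $L_y$ is defined in the same way from $I$ and $\mu'$. Here we used that $I$ contains all gaps $j$ with $|j|\le\mu$.

Let $F(u,s):=\int_0^u\min(t,s)\,dt$, and notice that $F(u,s)+F(s,u)=us$. Counting the orderings in which the two gaps have opposite signs gives
$$
Q\ge ab'+ba'=F(a,b')+F(b',a)+F(b,a')+F(a',b).
$$
By Lemma 1 below, $L_x\le F(\mu,a')+F(\mu,b')$ and $L_y\le F(\mu',a)+F(\mu',b)$. Therefore
$$
\begin{aligned}
W\,\mathbb E'\mathcal E\ge{}&\int_\mu^a\min(t,b')\,dt+\int_\mu^b\min(t,a')\,dt\\
&+\int_{\mu'}^{b'}\min(t,a)\,dt+\int_{\mu'}^{a'}\min(t,b)\,dt .
\end{aligned}
$$
All four integrals are nonnegative, which proves (7) when $\mu=0$. If $x$ is fresh, then $a'\le\mu=k-1$ and $b-\mu=\Delta$, so the second integral is $\Delta a'$. This proves (8). Since $\min(t,\mu)\ge t\mu/n$ for $0\le t\le n$, the last two integrals add up to at least $\mu|b'^2-a'^2|/(2n)$. Together with (6), this proves (7) for central $J$.

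It remains to consider $\mu\ge1$ and non-central $J$. Now $y$ is already dead, $L_y=0$, and $x$ is live. A given $j\in J$ contributes at least $\mu+\min(|j|,\mu)$ to $Q$ and at most $\mu-\min(|j|-1,\mu)$ to $L_x$. Its net contribution to (10) is at least
$$
\min(|j|,\mu)+\min(|j|-1,\mu).
$$
This is at least $\mu|j|/n$, which gives (7), and at least $2\min(|j|-1,\mu)$, which gives (9). ∎

The following lemma, used above, explains the choice of $f$.

**Lemma 1.** *If $A$ is a set of $s$ positive integers and $\mu\ge0$ is an integer, then*
$$
\sum_{j\in A,\ j\le\mu}\bigl(f(\mu)-f(j-1)\bigr)\le F(\mu,s).
$$

*Proof.* The terms are positive and decrease in $j$, so we may assume $A=\{1,\dots,s\}$ with $1\le s\le\mu$. The $j$th term is $\mu-j+1-\frac12\sum_{l=j}^\mu1/l$, and $\sum_{j\le s}(\mu-j+1)=F(\mu,s)+s/2$. The numbers $\sum_{l=j}^\mu1/l$ decrease in $j$ and have mean $1$ over $j=1,\dots,\mu$. So the first $s$ of them add up to at least $s$. ∎

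**Remark.** Counting the comparisons that tie an item to the answer, and those that straddle the answer, is the classical approach to these lower bounds (Floyd and Rivest, 1975; Cunto and Munro, 1989). Equations (5) and (7) recover Cunto and Munro's bound to within $O(\ln n)$. The potential adds a quantitative bound for each individual comparison.

## 5 Lower bounds

Our first lower bound matches Proposition 2.

**Proposition 4a.** $V(n,k)\ge n+k+\pi z\sqrt{p(1-p)n}-O(\sqrt n)$.

*Proof.* By (5) and (7) we may assume $z\ge z_0$, where $z_0\ge2$ is a large constant. Then $\Delta\ge\frac12\sqrt n\,e^{z^2/2}$. Call $i$ *admissible* if $\min(i,n-i)\ge n/z^2$. Since $z^2\le2\ln n$, Proposition 1 applies to admissible $i$. They also satisfy $c\sqrt n/z\le\sigma_i\le z\sqrt n$.

Fix a history with an admissible number $i$ of touched items, after which a fresh $x$ is compared with a touched $y$. Write $\sigma:=\sigma_i$. We claim that, conditionally on this history,
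$$
\mathbb E\mathcal E\ge\frac{2\sigma(z-C)}n, \tag{11}
$$
with $C$ independent of $z_0$. We may suppose $\mathbb E\mathcal E\le2\sigma z/n$. Then (7) and (8) give
$$
\mathbb E|D|\le C\sigma z,\qquad
\mathbb P(j<0)=\mathbb E\frac{a'}{|J|}\le\frac{2\sigma z}\Delta\le4z^2e^{-z^2/2}. \tag{12}
$$

*The pivot usually has a large margin.* Let $r$ be the position of $y$ among the touched items, and let $R$ be its rank. The labelling of the gaps shows that $|j|\ge|R-k|$ and that $R<k$ implies $j<0$. Call $r$ *low* if $\mathbb E(R\mid r)\le k+(z-2)\sigma$. By Proposition 1(b) and (12),
$$
\mathbb P(r\text{ is low})\le Ce^{(z-1)^2/2}\,z^2e^{-z^2/2}\le C/z .
$$

*The set $J$ is rarely central.* We cover the event that $J$ is central by three cases.

1. Suppose $a'\le\sigma/z$. Then $a'<k-1$, so some item has been compared with $y$ and found smaller. The largest such item has rank $k-a'-1$ or $k-a'$. Its position among the touched items is determined by their relative order. Conditioning on that order and using Proposition 1(a), we see that this case has probability at most $C(\sigma/z+2)/\sigma\le C/z$.
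2. The case $|D|>\sigma z^2$ has probability at most $C/z$, by (12) and Markov's inequality.
3. In the remaining case (6) gives $a'/|J|\ge a'/(2a'+2\sigma z^2)\ge1/(4z^3)$. By (12), this has probability at most $16z^5e^{-z^2/2}\le C/z$.

So with probability at least $1-C/z$ the set $J$ is not central and $r$ is not low. On that event, as $z\sigma\le k-1$,
$$
\min(|j|-1,k-1)\ge(z-2)\sigma-1-|R-\mathbb E(R\mid r)| .
$$
The left-hand side is always nonnegative, and $\mathbb E|R-\mathbb E(R\mid r)|\le C\sigma$ by Proposition 1(a). Using (9) for non-central $J$ and (7) otherwise, we obtain
$$
\mathbb E\mathcal E\ge\frac2n\bigl((z-2)\sigma(1-C/z)-1-C\sigma\bigr),
$$
which proves (11).

If both compared items are fresh, (8) gives $\mathbb E\mathcal E\ge c\Delta/n\ge4z^2/\sqrt n$, provided $z_0$ is large enough. This is at least twice the right-hand side of (11) for every admissible $i$.

Every item is eventually touched, since a fresh item has range $\{1,\dots,n\}$. Charge each admissible $i$ to the comparison at which the number of touched items first exceeds $i$. All other comparisons have nonnegative conditional expected excess. Hence
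$$
\mathbb E\sum\mathcal E\ge\frac{2(z-C)}n\sum_{i\text{ admissible}}\sigma_i
=2(z-C)\sqrt{p(1-p)n}\left(\frac\pi2-O(1/z)\right).
$$
It remains to apply (5). ∎

Near the median, Proposition 4a is absorbed by its error term. There is a real obstacle here: comparing two fresh items is almost free, so an algorithm can begin by pairing all items and leave none fresh. The next proof shows that pairs retain enough randomness.

**Proposition 4b.** $V(n,k)\ge n+k+c\sqrt n$.

*Proof.* By Proposition 4a we may assume that $z$ is bounded, so that $k=n/2+O(\sqrt n)$.

Consider the graph whose edges are the comparisons made so far. Call an item *loose* if its component has at most two items. Given the history, the values in different components are independent, and the values in a two-item component are the order statistics of two independent uniform variables. The final graph is connected, since each dead item has been compared with $\theta$ or with an item between itself and $\theta$.

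Call a comparison *early* if at least $0.9n$ items are loose just before it. A *growth step* is an early comparison that reduces the number of loose items. The reduction is at most $4$, so there are at least $n/40$ growth steps. In a growth step the two items belong to different components, and we name them so that $x$ is loose and $y$ is touched.

Let $\eta:=1/400$, and call values outside $[\eta,1-\eta]$ *extreme*. For a given item, let $\ell$ be the largest of its smaller neighbours in the graph ($0$ if there are none), and let $u$ be the smallest of its larger neighbours ($1$ if there are none). Call the item *wide* if $\ell<\eta$ and $u>1-\eta$. Fresh items are wide, and an item that stops being wide never becomes wide again. A growth step is *good* if $y$ is not wide.

*There are many good steps.* Let $G$ and $B$ be the numbers of good and other growth steps. Let $A$ be the number of items whose first comparison is early and leaves them wide.

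In a growth step that is not good, $y$ is one of the items counted by $A$, and it stops being wide unless $x$ is extreme. Given the history and the values in the component of $y$, the density of $x$ is $1$, $2t$, or $2(1-t)$. In each case $x$ is extreme with probability $2\eta$. Hence $(1-2\eta)\,\mathbb EB\le\mathbb EA$.

The first opponent of an item counted by $A$ is extreme. If that opponent was not wide, the comparison was a good growth step. A wide opponent is, given the history and all other values, uniform on an interval containing $[\eta,1-\eta]$, and so is extreme with probability at most $2\eta$. Hence $\mathbb EA\le\mathbb EG+2\eta n$. Together with $G+B\ge n/40$, these inequalities give
$$
\mathbb EG\ge n/200. \tag{13}
$$

*Each good step costs $c/\sqrt n$.* Fix a history followed by a growth step. Let $\Lambda$ be the set of loose items outside the components of $x$ and $y$, so that $|\Lambda|\ge0.9n-4$. As a multiset, their values form an independent uniform sample.

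Call $x$ *balanced* if it is fresh, or has a smaller partner below $1/4$, or has a larger partner above $3/4$. This has probability at least $1/4$, independently of the component of $y$. Condition on all values outside $\Lambda$, and suppose that $x$ is balanced and $y$ is not wide. The law of large numbers for $\Lambda$ gives $\mu\ge n/10$ with probability $1-o(1)$.

Let $\ell$ and $u$ refer to $y$. Among the items other than $x$ and $y$, let $M_1$ be the number that are at most $\ell$, and let $M_2$ be the number below $u$. Then
$$
|2D-(M_1+M_2-2k+3)|\le1 .
$$
Each item of $\Lambda$ contributes $2$, $1$, or $0$ to $M_1+M_2$, with probabilities $\ell$, $u-\ell$, and $1-u$. If $\ell$ or $u$ lies in $[\eta,1-\eta]$, all three probabilities are at most $1-\eta$. Rogozin's inequality then gives $|D|\ge c\sqrt n$ with probability at least $1/2$. Otherwise $\ell>1-\eta$ or $u<\eta$, and $|D|\ge n/10$ with probability $1-o(1)$.

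By (7), every growth step therefore satisfies
$$
\mathbb E(\mathcal E\mid\text{history})\ge\frac{\mathbb E(\mu|D|\mid\text{history})}{2n^2}\ge\frac c{\sqrt n}\,\mathbb P(\text{the step is good}\mid\text{history}).
$$
Summing and using (13), we obtain $\mathbb E\sum\mathcal E\ge c\sqrt n$. Now apply (5). ∎

Propositions 2, 4a, and 4b together prove (1).

## 6 Conclusion

The second term in the average cost of selection is the cost of training conditional validity. After $i$ items have been seen, the rank of a pivot is uncertain by about $\sigma_i$. The best safety margin is about $z\sigma_i$ ranks, and the next item pays $2/n$ comparisons for each rank of margin. Summing over $i$ produces the constant $\pi$.

Our results do not identify the coefficient of $\sqrt n$ for the median, or show that it exists. They also do not cover $k=o(n)$. The parameters of the algorithm were chosen to simplify the proof, and we make no claim about its performance for moderate $n$.

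## Appendix A. Accuracy of the grid

This appendix uses the notation of Section 3. The estimates are of the kind introduced by Bahadur (1966).

**Lemma 2.** *With probability $1-O(n^{-2})$, the algorithm does not give up and (2) and (3) hold.*

*Proof.* Each estimate below fails with probability at most $Ce^{-c\ln^2n}$. There are polynomially many of them, so we may assume that they all hold.

Let $U_{(r)}$ be the $r$th smallest of $M\le n$ independent uniform variables. The event $U_{(r)}\le t$ says that a binomial variable with parameters $M$ and $t$ is at least $r$. Bernstein's inequality therefore gives
$$
|U_{(r)}-r/M|\le(\sqrt r\ln n+\ln^2n)/M. \tag{14}
$$
The same bound holds for $U_{(r'+r)}-U_{(r')}$, which has the same distribution as $U_{(r)}$.

Put $\xi:=g_0-p$. By (14), $|\xi|\le m^{-1/2}\ln n$ and, uniformly in $|t|\le T$,
$$
g_t=p+\xi+th+O(m^{-3/4}\ln^2n)=p+\xi+th+o(h), \tag{15}
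$$
because $m^{-3/4}\le n^{-0.525}$. In particular, all grid points are within $2Th$ of $p$. Also by (14), both $p-u$ and $v-p$ are at least $c\,s^{-1/2}\ln n>2Th$. So Step 1 succeeds.

The $l$th summand in $\hat\xi_i$ equals
$$
\bigl[\mathbf 1\{x_l<p\}-p\bigr]+\bigl[y_l-p-t_lh\bigr]+\bigl[\mathbf 1\{x_l<y_l\}-\mathbf 1\{x_l<p\}-(y_l-p)\bigr].
$$
The second bracket is $\xi+o(h)$ by (15). Given a proper training set satisfying the estimates above, the third brackets are martingale differences bounded by $1$, with conditional variances at most $2Th$. By the martingale form of Bernstein's inequality (Freedman, 1975), for $i\ge m$ the sum of the first $i$ of them is at most $\sqrt{iTh}\ln n=o(ih)$ in absolute value. Thus
$$
\hat\xi_i=\xi+S_i/i+o(h)\qquad(m\le i\le N). \tag{16}
$$
Also $|S_i|\le\sqrt i\ln n$, so $|\hat\xi_i|+z\tau_i=O(m^{-1/2}\ln n)=o(Th)$ for $i\ge m$. Hence no truncation occurs in Step 2, and $|t^*|<T$.

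Let $K$ be the number of all items below $p$. Then $K-k=S_N+O(\sqrt m\ln n)$. Apply (14) to differences of order statistics of all $n$ items. The $K$th smallest item is $p+o(h)$, and it differs from $\theta$ by $(K-k)/n+o(h)$. Therefore $\theta=p-S_N/N+o(h)$. Combining this with (15) and (16) gives
$$
g_t-\theta=th+\hat\xi_i-Z_i+o(h)\qquad(|t|\le T,\ m\le i\le N).
$$
Taking $t=t_{i+1}$ gives (3). Taking $i=N$, where $Z_N=0$, and $t=t^*\pm1$ or $t=T$ gives (2). Under (2), Step 4 does not give up. ∎
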